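# POSTERIOR MOMENTS FROM SCORE IDENTITIES IN GENERALIZED BAYESIAN SURVIVAL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed teacher changes both the error of a survival estimate and the spread of its posterior. A recent analysis of discrete-time survival distillation quantifies these effects under local teacher mismatch. Its proof passes from the truth to a population minimizer, then to an empirical mode, and finally, through an assumed Gaussian posterior limit, to the posterior mean. We obtain the same conclusions directly. Near the truth, a survival probability is nearly affine in the gradient of the log posterior, and integration by parts gives the first two posterior moments of that gradient. The second moment supplies the posterior variance and also bounds the linearization error. The limiting bias, sampling variance, and risk then follow from the ordinary central limit theorem. All hypotheses follow from those of the original result, and posterior normality is no longer required.

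## 1 INTRODUCTION

Survival distillation supplements a small censored cohort with hazards predicted by an external teacher. Anonymous (2027), called *the source* below, studies the resulting generalized posterior. Its main theoretical result is its Corollary 5, summarized in its Equations (6)–(8). For teacher error of order $n^{-1/2}$, this result gives the limiting law and risk of an estimated survival probability, its posterior variance, and the borrowing weights that reduce mean squared error (MSE).

The source assembles this result from four propositions. Implicit-function arguments locate a moving population center (Propositions 3 and 6). A sandwich expansion locates the mode relative to that center (Proposition 2). An assumed Bernstein–von Mises limit with moment control carries the conclusion to the posterior mean (Proposition 1).

We replace this chain by one observation. If the posterior is proportional to $e^{-U}$, then $\nabla U$ vanishes at a mode and, apart from boundary terms,

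$$\mathbb E_\Pi\nabla U=0,\qquad \mathbb E_\Pi\nabla U\nabla U^\top=\mathbb E_\Pi\nabla^2U. \tag{1}$$

Expressing a functional in terms of $\nabla U$ therefore gives its value at the mode, its posterior mean, and its posterior variance together.

The proof is simpler in three ways. First, it expands once, at the true parameter, and needs neither an implicit function theorem nor a triangular-array limit theorem. Second, it neither assumes nor proves a Gaussian approximation to the posterior, and it never estimates the normalizing constant. Third, it needs no preliminary root-$n$ rate for the mode or the posterior, because (1) controls the remainder. The same argument gives the source's general sandwich formula.

## 2 RELATED WORK

**Teacher guidance for survival outcomes.** Wang et al. (2021) combine a discrete survival likelihood with a Kullback–Leibler penalty on hazards, and Deng et al. (2026) develop discrete survival distillation. Menon et al. (2021) study the bias–variance trade-off of distillation. For a Cox model with correct external predictions, Jeon et al. (2026) show that posterior variance exceeds the sampling variance of the posterior mean. The model and limiting formulas below are those of the source, and the information identity we verify is classical.

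**Asymptotics of generalized posteriors.** The usual route expands the log posterior quadratically, controls the tails of the rescaled density, and takes limits in a ratio of integrals (Chernozhukov & Hong, 2003; Miller, 2021; Yoshida, 2021). Miller's Theorem 4 is a concise version. It yields convergence in total variation, after which moments and the sampling law of the center need further arguments. We compute only the two moments that the source's result concerns.

**Integration by parts under the posterior.** Equation (1) is the location-family form of the identities of Bartlett (1953). Stein's identity has long been applied to posterior expansions (Woodroofe, 1992; Weng & Tsai, 2008). Dehaene & Barthelmé (2015) combine it with Brascamp–Lieb inequalities to approximate moments of strongly log-concave laws. Subtracting a multiple of the score to make a functional nearly constant is the idea behind zero-variance control variates (Assaraf & Caffarel, 1999; Mira et al., 2013).

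The closest method is that of Rosa (2026), who uses a score-corrected functional, a smooth cutoff, and Stein's equation to bound the distance to a Gaussian law. Rosa also analyzes posterior bias through the divergence theorem. Our proof shares the correction and the cutoff. It uses the second identity in (1) both to control the correction error and to obtain the variance, so neither Stein's equation nor global log-concavity is needed.

## 3 BAYESIAN SURVIVAL DISTILLATION

Subjects are independent and identically distributed, with covariates $X_i$. On a fixed grid of $K$ intervals, $A_{ik}$ is the at-risk indicator and $\delta_{ik}$ is the event indicator. A subject with $A_{ik}=1$ was at risk and event-free in all earlier intervals. The student has hazards $\lambda_{\theta,k}(x)=\operatorname{expit}f_{\theta,k}(x)$, where $\theta$ has fixed finite dimension and true value $\theta_0$. For a fixed direction $d$, the teacher has hazards

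$$\widetilde\lambda_{\varepsilon,k}(x)=\operatorname{expit}\{f_{\theta_0,k}(x)+\varepsilon d_k(x)\}.$$

Write $\ell(y,f)=\log(1+e^f)-yf$. Up to terms free of $\theta$, the negative log likelihood and the Kullback–Leibler guidance loss are

$$r_i(\theta)=\sum_kA_{ik}\,\ell\{\delta_{ik},f_{\theta,k}(X_i)\},\qquad q_i(\theta;\varepsilon)=\sum_kA_{ik}\,\ell\{\widetilde\lambda_{\varepsilon,k}(X_i),f_{\theta,k}(X_i)\}.$$

Fix a borrowing weight $\eta\ge0$ and an amplitude $h\in\mathbb R$, and put $\varepsilon_n=h/\sqrt n$. With a deterministic prior penalty $P_n$, the generalized posterior is the probability measure

$$\Pi_n(d\theta)\propto e^{-U_n(\theta)}d\theta,\qquad U_n(\theta)=\sum_{i=1}^n\{r_i(\theta)+\eta q_i(\theta;\varepsilon_n)\}+P_n(\theta). \tag{2}$$

## 4 BORROWING GAINS AND POSTERIOR SPREAD

Let $\phi$ be a smooth functional, such as the survival probability $\prod_{l\le k}\{1-\lambda_{\theta,l}(x)\}$. Put $\bar\phi_n=\mathbb E_{\Pi_n}\phi$, $\phi_0=\phi(\theta_0)$, and $g=\nabla\phi(\theta_0)$, and define

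$$H=\mathbb E\nabla^2r_i(\theta_0),\quad B=\partial_\varepsilon\mathbb E\nabla q_i(\theta_0;\varepsilon)\big|_{\varepsilon=0},\quad v_\phi=g^\top H^{-1}g,\quad c_\phi=-g^\top H^{-1}B.$$

Theorem 2 in Appendix A gives the following limits and their precise conditions.

### 4.1 Exact guidance: two contraction rates

When $h=0$, the teacher contributes nothing to $\nabla U_n(\theta_0)$ but multiplies the limiting curvature by $1+\eta$. Consequently,

$$n\operatorname{Var}(\bar\phi_n)\to\frac{v_\phi}{(1+\eta)^2},\qquad n\operatorname{Var}_{\Pi_n}\phi\xrightarrow{p}\frac{v_\phi}{1+\eta}. \tag{3}$$

### 4.2 Local mismatch: weights that reduce risk

For general $h$, both limits in (3) persist. The scaled gradient at the truth acquires the drift $h\eta B$, which gives

$$n\,\mathbb E(\bar\phi_n-\phi_0)^2\to\mathcal R_\phi(\eta)=\frac{v_\phi+h^2c_\phi^2\eta^2}{(1+\eta)^2}. \tag{4}$$

Set $\kappa=h^2c_\phi^2/v_\phi$. A positive weight strictly lowers this risk relative to $\eta=0$ exactly when $\eta(\kappa-1)<2$. For $\kappa>0$, the best weight is $1/\kappa$.

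## 5 DISCUSSION

The two variances in (3) come from the same gradient under two distributions. Across cohorts, $n^{-1/2}\nabla U_n(\theta_0)$ has limiting covariance $H$. Under the localized posterior, (1) forces $n^{-1/2}\nabla U_n(\theta)$ to have limiting covariance $(1+\eta)H$. One linear map converts both to the survival scale, which explains the ratio $1+\eta$.

As in the source, the result is local. Negligible posterior tails are assumed, and convergence of the MSE assumes uniform integrability across cohorts. The source's separate statements about posterior quantile intervals depend on posterior shape and are not addressed here.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been formally verified.

## REFERENCES

Anonymous. Learning and uncertainty in generalized Bayesian discrete-time survival distillation. Submission to ICLR, 2027.

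R. Assaraf and M. Caffarel. Zero-variance principle for Monte Carlo algorithms. *Physical Review Letters*, 83:4682–4685, 1999.

M. S. Bartlett. Approximate confidence intervals. *Biometrika*, 40:12–19, 1953.

V. Chernozhukov and H. Hong. An MCMC approach to classical estimation. *Journal of Econometrics*, 115:293–346, 2003.

G. P. Dehaene and S. Barthelmé. Bounding errors of expectation-propagation. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1601.02387.

F. Deng, L. Luo, D. Wang, Q. Li, L. Kong, and K. He. Discrete survival knowledge distillation for competing risks analysis. In *International Conference on Machine Learning*, 2026.

Y. Jeon, Y. Huang, H. J. Kim, S. Halabi, and M.-O. Kim. External risk prediction informed Bayesian survival analysis. arXiv:2608.28887, 2026.

A. K. Menon, A. S. Rawat, S. Reddi, S. Kim, and S. Kumar. A statistical perspective on distillation. In *International Conference on Machine Learning*, pp. 7632–7642, 2021.

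J. W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, 22(168):1–53, 2021.

A. Mira, R. Solgi, and D. Imparato. Zero variance Markov chain Monte Carlo for Bayesian estimators. *Statistics and Computing*, 23:653–662, 2013.

P. Rosa. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939, 2026.

D. Wang, W. Ye, R. Sung, H. Jiang, J. M. G. Taylor, L. Ly, and K. He. Kullback–Leibler-based discrete failure time models for integration of published prediction models with new time-to-event dataset. arXiv:2101.02354, 2021.

R. C. Weng and W.-C. Tsai. Asymptotic posterior normality for multiparameter problems. *Journal of Statistical Planning and Inference*, 138:4068–4080, 2008.

M. Woodroofe. Integrable expansions for posterior distributions for one-parameter exponential families. *Statistica Sinica*, 2:91–111, 1992.

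N. Yoshida. Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460, 2021.

## A THEORETICAL RESULTS AND PROOFS

### A.1 Conditions

On a fixed neighborhood of the interior point $\theta_0$, the logits and $P_n$ are $C^2$ and the measurable functional $\phi$ is $C^1$. We use the following conditions, which Appendix A.4 derives from those of the source.

1. **Correct hazards.** $\Pr(\delta_{ik}=1\mid X_i,A_{ik}=1)=\lambda_{\theta_0,k}(X_i)$. The matrix $H$ exists and is positive definite, and $v_\phi>0$.

2. **Negligible prior.** $n^{-1/2}\nabla P_n(\theta_0)\to0$, and $n^{-1}\nabla^2P_n\to0$ uniformly near $\theta_0$.

3. **Hessian law.** Uniformly on every deterministic sequence of balls shrinking to $\theta_0$,
$$n^{-1}\sum_i\nabla^2\{r_i(\theta)+\eta q_i(\theta;\varepsilon_n)\}\xrightarrow{p}\mathbb E\nabla^2\{r_i(\theta_0)+\eta q_i(\theta_0;0)\}.$$

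4. **Teacher score.** The derivative $B$ exists. With $G_n(\theta)=n^{-1/2}\sum_i\{\nabla q_i(\theta;\varepsilon_n)-\mathbb E\nabla q_i(\theta;\varepsilon_n)\}$, some deterministic sequence $\vartheta_n\to\theta_0$ satisfies
$$\mathbb E\|\nabla q_i(\vartheta_n;\varepsilon_n)\|^2\to0,\qquad G_n(\vartheta_n)-G_n(\theta_0)\xrightarrow{p}0.$$

The sequence $\vartheta_n$ is allowed only to match the source's formulation. If $\mathbb E\sum_kA_{ik}\|\nabla f_{\theta_0,k}(X_i)\|^2<\infty$, the last display holds with $\vartheta_n=\theta_0$ by dominated convergence.

For a posterior moment of order $j\in\{1,2\}$, we also need the region at a fixed distance from the limit point to be negligible:

$$n^{j/2}\,\mathbb E_{\Pi_n}\big[(1+|\phi|)^j\,\mathbf 1\{\|\theta-\theta_0\|>\rho\}\big]\xrightarrow{p}0\quad\text{for each fixed }\rho>0. \tag{T$_j$}$$

Note that $(\mathrm T_2)$ implies $(\mathrm T_1)$.

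### A.2 Functional moments and local teacher discrepancy

The first statement uses no survival structure. In it, $\theta_0$ may be any interior point.

**Proposition 1 (Moments from the score).** *Let $\Pi_n\propto e^{-U_n}$ be random probability densities. Suppose that $U_n$ is $C^2$ and $\phi$ is $C^1$ on a fixed neighborhood of $\theta_0$, and that $n^{-1}\nabla^2U_n$ converges in probability to a constant matrix $\Gamma\succ0$, uniformly on every deterministic sequence of balls shrinking to $\theta_0$. Put*

$$Z_n=n^{-1/2}\nabla U_n,\qquad g=\nabla\phi(\theta_0),\qquad a=\Gamma^{-1}g.$$

*Let $\theta_n\to\theta_0$ be deterministic with $Z_n(\theta_n)=O_p(1)$.*

*(i) If $\widehat\theta_n\xrightarrow{p}\theta_0$ is stationary for $U_n$ with probability tending to one, then $\sqrt n\{\phi(\widehat\theta_n)-\phi(\theta_n)\}=-a^\top Z_n(\theta_n)+o_p(1)$.*

*(ii) Under $(\mathrm T_1)$, $\sqrt n\{\mathbb E_{\Pi_n}\phi-\phi(\theta_n)\}=-a^\top Z_n(\theta_n)+o_p(1)$.*

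*(iii) Under $(\mathrm T_2)$, $n\operatorname{Var}_{\Pi_n}\phi\xrightarrow{p}g^\top\Gamma^{-1}g$.*

**Theorem 2 (The source's Corollary 5 and Equations (6)–(8)).** *For the posterior (2), Conditions 1–4 and $(\mathrm T_1)$ imply*

$$\sqrt n(\bar\phi_n-\phi_0)\Rightarrow N\!\left(\frac{h\eta c_\phi}{1+\eta},\ \frac{v_\phi}{(1+\eta)^2}\right). \tag{5}$$

*Under $(\mathrm T_2)$, the posterior-variance limit in (3) holds. If $n(\bar\phi_n-\phi_0)^2$ is uniformly integrable, the sampling-variance limit in (3) and the risk limit (4) hold. For any consistent local mode, $\phi(\widehat\theta_n)$ has the limit (5) without a tail condition, and it has the same limiting risk if its scaled squared error is uniformly integrable.*

*For $\eta>0$, $\mathcal R_\phi(\eta)<\mathcal R_\phi(0)$ if and only if $\eta(\kappa-1)<2$. If $\kappa>0$, the risk decreases up to $\eta=1/\kappa$ and increases afterward. If $\kappa=0$, it decreases throughout.*

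### A.3 Proofs

**Proof of Proposition 1.** Choose deterministic $\rho_n\to0$ so slowly that $\sqrt n\rho_n\to\infty$ and $\|\theta_n-\theta_0\|\le\rho_n$. For (i), also require $\Pr(\|\widehat\theta_n-\theta_0\|>\rho_n)\to0$. For (ii) and (iii), require the assumed tail limit to hold with $\rho=\rho_n$. A diagonal choice achieves this, since each requirement holds for every fixed radius and survives enlarging the radius. Let $N_n$ be the closed ball of radius $2\rho_n$ about $\theta_0$.

*Linearization in the score.* For $\theta\in N_n$, let $\Gamma_n(\theta)$ and $g_n(\theta)$ be the averages of $n^{-1}\nabla^2U_n$ and $\nabla\phi$ over the segment from $\theta_n$ to $\theta$. Then

$$Z_n(\theta)-Z_n(\theta_n)=\Gamma_n(\theta)\sqrt n(\theta-\theta_n),\qquad \phi(\theta)-\phi(\theta_n)=g_n(\theta)^\top(\theta-\theta_n).$$

With probability tending to one, $\Gamma_n$ is invertible throughout $N_n$, and $\sup_{N_n}\|\Gamma_n^{-1}g_n-a\|=o_p(1)$. Define, for all $\theta$,

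$$W_n(\theta)=\sqrt n\{\phi(\theta)-\phi(\theta_n)\}+a^\top Z_n(\theta_n).$$

Eliminating $\theta-\theta_n$ gives, uniformly on $N_n$,

$$|W_n-a^\top Z_n|=\big|(\Gamma_n^{-1}g_n-a)^\top\{Z_n-Z_n(\theta_n)\}\big|\le o_p(1)\,(1+\|Z_n\|). \tag{6}$$

Since $Z_n$ vanishes at a stationary point, this proves (i).

*Integration by parts.* Fix a smooth function $\chi$ with values in $[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Put $\chi_n(\theta)=\chi\{(\theta-\theta_0)/\rho_n\}$. On $N_n$,

$$\nabla e^{-U_n}=-\sqrt n\,Z_ne^{-U_n},\qquad \nabla^2e^{-U_n}=(nZ_nZ_n^\top-\nabla^2U_n)e^{-U_n}.$$

Multiply by $\chi_n$, integrate, and move the derivatives onto $\chi_n$. Its support is compact, so there are no boundary terms. After normalization,

$$\begin{aligned}
\mathbb E_{\Pi_n}[\chi_nZ_n]&=n^{-1/2}\,\mathbb E_{\Pi_n}\nabla\chi_n=o(1),\\
\mathbb E_{\Pi_n}[\chi_nZ_nZ_n^\top]&=\mathbb E_{\Pi_n}[\chi_n\,n^{-1}\nabla^2U_n]+n^{-1}\mathbb E_{\Pi_n}\nabla^2\chi_n=\Gamma+o_p(1).
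\end{aligned} \tag{7}$$

The limits use $\nabla\chi_n=O(\rho_n^{-1})$, $\nabla^2\chi_n=O(\rho_n^{-2})$, and $\mathbb E_{\Pi_n}\chi_n\xrightarrow{p}1$, the last of which follows from the tail limit.

Taking a trace in (7) gives $\mathbb E_{\Pi_n}[\chi_n\|Z_n\|^2]=O_p(1)$. By (6), the norm of $W_n-a^\top Z_n$ in $L^2(\chi_n\,d\Pi_n)$ is therefore $o_p(1)$. This measure has mass at most one, so (7) and Cauchy–Schwarz yield

$$\mathbb E_{\Pi_n}[\chi_nW_n]=o_p(1),\qquad \mathbb E_{\Pi_n}[\chi_nW_n^2]=a^\top\Gamma a+o_p(1).$$

*Removal of the cutoff.* Uniformly in $\theta$, $|W_n|\le O_p(1)\sqrt n(1+|\phi|)$. Hence $(\mathrm T_j)$ at radius $\rho_n$ gives $\mathbb E_{\Pi_n}[(1-\chi_n)|W_n|^j]=o_p(1)$. For $j=1$ we obtain $\mathbb E_{\Pi_n}W_n=o_p(1)$, which is (ii). For $j=2$ we also obtain

$$n\operatorname{Var}_{\Pi_n}\phi=\operatorname{Var}_{\Pi_n}W_n\xrightarrow{p}a^\top\Gamma a=g^\top\Gamma^{-1}g.\qquad\square$$

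**Proof of Theorem 2.** We compute $\Gamma$ and the limit of $Z_n(\theta_0)$. Suppress the subject index, and put $p_k=\lambda_{\theta_0,k}(X)$, $z_k=\nabla f_{\theta_0,k}(X)$, and

$$e_k=A_k(p_k-\delta_k),\qquad M=\sum_kA_kp_k(1-p_k)z_kz_k^\top.$$

Differentiating the losses at $\theta=\theta_0$ and $\varepsilon=0$ gives

$$\nabla r=\sum_ke_kz_k,\qquad \nabla^2r=M+\sum_ke_k\nabla^2f_{\theta_0,k}(X),\qquad \nabla q=0,\qquad \nabla^2q=M.$$

Given $X$, $A_k$, and the earlier intervals, Condition 1 says that $e_k$ has mean zero and variance $A_kp_k(1-p_k)$. Thus the $e_k$ are centered and uncorrelated given $X$. Conditioning first on $X$ gives

$$\mathbb E\nabla r=0,\qquad \operatorname{Var}(\nabla r)=\mathbb EM=\mathbb E\nabla^2q=\mathbb E\nabla^2r=H.$$

Conditions 2 and 3 now give $\Gamma=(1+\eta)H$. Next,

$$Z_n(\theta_0)=n^{-1/2}\sum_i\nabla r_i(\theta_0)+\eta\sqrt n\,\mathbb E\nabla q(\theta_0;\varepsilon_n)+\eta G_n(\theta_0)+n^{-1/2}\nabla P_n(\theta_0).$$

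The first term converges in law to $N(0,H)$ by the central limit theorem. The second tends to $h\eta B$, because $\nabla q(\theta_0;0)=0$. The third is $o_p(1)$ by Condition 4, since $\mathbb E\|G_n(\vartheta_n)\|^2\le\mathbb E\|\nabla q(\vartheta_n;\varepsilon_n)\|^2\to0$. The fourth tends to zero by Condition 2. Therefore

$$Z_n(\theta_0)\Rightarrow N(h\eta B,H).$$

Apply Proposition 1 with $\theta_n=\theta_0$ and $a=H^{-1}g/(1+\eta)$. It gives (5) for both estimators, together with the posterior-variance limit. Uniform integrability of the scaled squared errors makes the first two moments in (5) converge, which gives the sampling variance and the risk.

Finally,

$$\frac{\mathcal R_\phi(\eta)}{v_\phi}-1=\frac{\eta\{\eta(\kappa-1)-2\}}{(1+\eta)^2},\qquad \frac{\mathcal R_\phi'(\eta)}{v_\phi}=\frac{2(\kappa\eta-1)}{(1+\eta)^3}.$$

The signs of these expressions prove the remaining claims. $\square$

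### A.4 Relation to the source's conditions and covariance results

This subsection checks that no generality has been lost. The proofs above do not depend on it.

**Local conditions.** Conditions 1 and 2 are hypotheses of the source's Proposition 3 and Corollary 5. Condition 3 follows from its uniform Hessian law, imposed along the teacher sequence, and continuity of the population Hessian (its Appendix B.1, item 1, and the hypotheses of its Proposition 6).

For Condition 4, take $\vartheta_n$ to be the source's population centers. Its Corollary 5 assumes that $B$ exists and that the teacher score there tends to zero in second moment. The requirement on $G_n$ is the stochastic equicontinuity in its Appendix B.1, item 2, understood as covering both the likelihood and the teacher scores.

**Tail conditions.** Let $\widehat\theta_n$ be the source's consistent mode, and put

$$u=\sqrt n(\theta-\widehat\theta_n),\qquad \Delta_n(\theta)=\phi(\theta)-\phi(\widehat\theta_n)-\nabla\phi(\widehat\theta_n)^\top(\theta-\widehat\theta_n).$$

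Its Appendix B.2 assumes that $\|u\|^j$ is uniformly integrable under the posterior, in probability, and that $n^{j/2}\mathbb E_{\Pi_n}|\Delta_n|^j\xrightarrow{p}0$. It takes $j=1$ for the mean and $j=2$ for the variance.

Fix $\rho>0$. With probability tending to one, $\|\widehat\theta_n-\theta_0\|\le\rho/2$. On that event, $\|\theta-\theta_0\|>\rho$ implies $\|u\|>\sqrt n\rho/2$, and hence

$$\sqrt n\{1+|\phi(\theta)|\}\le\Big[\frac2\rho\{1+|\phi(\widehat\theta_n)|\}+\|\nabla\phi(\widehat\theta_n)\|\Big]\|u\|+\sqrt n\,|\Delta_n(\theta)|.$$

The bracket is $O_p(1)$. The left side of $(\mathrm T_j)$ is therefore at most

$$O_p(1)\,\mathbb E_{\Pi_n}\big[\|u\|^j\mathbf 1\{\|u\|>\sqrt n\rho/2\}\big]+2n^{j/2}\mathbb E_{\Pi_n}|\Delta_n|^j=o_p(1).$$

The source's assumption of a Gaussian posterior limit has not been used.

**General fixed teachers.** In the setting of the source's Proposition 2, let $\theta_n$ be the penalized population center and let its limit play the role of $\theta_0$. The assumed uniform Hessian law supplies $\Gamma$. Since $\mathbb EZ_n(\theta_n)=0$, the assumed centered-score limit reads $Z_n(\theta_n)\Rightarrow N(0,J)$.

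Proposition 1 then gives, for both the mode functional and the posterior mean, a Gaussian root-$n$ limit about $\phi(\theta_n)$ with mean zero and variance $g^\top\Gamma^{-1}J\Gamma^{-1}g$. It also gives the scaled posterior variance $g^\top\Gamma^{-1}g$. Taking linear $\phi$ yields the matrix statements by the Cramér–Wold device and polarization.

For an exact teacher with expected guidance Hessian $H_Q\succeq0$, we have $J=H$ and $\Gamma=H+\eta H_Q$. The two covariance matrices then differ by $\eta\Gamma^{-1}H_Q\Gamma^{-1}\succeq0$, as stated in the source's Proposition 3.
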